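# Mind the Gap: A Short Convergence Proof for the Restricted-Step Shrinkage Subroutine

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *restricted-step shrinkage* (RSS) algorithm of Laska, Wen, Yin, and Baraniuk recovers sparse signals from 1-bit compressive measurements. Its inner subroutine seeks a minimizer of the $\ell_1$-norm plus a smooth term on the unit sphere. Their main theorem states that if the smooth term has a Lipschitz gradient and no shrinkage step returns zero, then the cluster points of the subroutine are stationary. In this paper we give a short, self-contained proof of that theorem. The proof rests on one identity: the predicted reduction equals a quadratic term plus an explicit, continuous *gap* that vanishes only at stationary points. It needs no multiplier rule, no analysis of the subproblem, and no lower bound on the step-size parameter. With a few more lines, the hypothesis on the shrinkage step can be removed, provided the trial point globally minimizes the model.**

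***Index Terms*—1-bit compressive sensing, shrinkage, gap function, trust-region algorithms**

## I. INTRODUCTION

A 1-bit compressive sensing (CS) system records only the signs of linear measurements of a sparse signal [2]. Signs carry no information about scale, and so it is natural to search for the signal on the unit sphere. This leads to non-convex programs of the form

$$\min_{x\in\mathbb R^N}\ \zeta(x):=\|x\|_1+\mu f(x)\quad\text{s.t.}\quad\|x\|_2=1,\tag{1}$$

where $\mu>0$ and the differentiable function $f$ penalizes disagreement with the observed signs.

Laska, Wen, Yin, and Baraniuk [1] designed the subroutine *RSS-inner* for (1). It takes a gradient step, shrinks the result, normalizes it, and then accepts or rejects it by a trust-region ratio test. Their main theorem says that, when $\nabla f$ is Lipschitz and the shrinkage never returns zero, the cluster points of the iterates are stationary. The proof uses four lemmas, a four-case analysis of a Lagrange multiplier, and an argument by contradiction.

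In this paper, we prove the same theorem from a single lemma. Shrinkage splits a vector into a part that is removed and a part that survives. We apply Hölder's inequality to the first part and the Cauchy–Schwarz inequality to the second, and call the total slack the *gap*. Equality in both is a certificate of stationarity. Every accepted step lowers $\zeta$ by at least a fixed fraction of the gap, so the gap tends to zero along these steps, and continuity finishes the proof.

The argument has three useful features. First, it works directly from the formula for the trial point and never uses the fact that this point solves a subproblem. Second, it produces the subgradient and the multiplier explicitly. Third, the gap involves no division, so limits in which the step-size parameter or the shrunken vector vanishes need no separate treatment.

Section II fixes terminology. Section III recalls the subroutine, and Section IV reviews earlier analyses and credits the ideas we borrow. Section V defines the gap and states the results, and Section VI closes with a discussion. Appendix A contains the entire proof of the main theorem. Appendix B proves two extensions, on which Appendix A does not depend.

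## II. TERMINOLOGY

We write $g=\nabla f$ and $\mathbb S=\{x\in\mathbb R^N:\|x\|_2=1\}$. As in [1, eq. (23)], a point $x\in\mathbb S$ is *stationary* for (1) if

$$p+\mu g(x)=\lambda x\quad\text{for some } p\in\partial\|x\|_1,\ \lambda\in\mathbb R.\tag{2}$$

Here $p\in\partial\|x\|_1$ means that $\|y\|_1\ge\|x\|_1+p^\top(y-x)$ for all $y$. This clearly holds whenever $\|p\|_\infty\le1$ and $p^\top x=\|x\|_1$. A *cluster point* of a sequence is the limit of a subsequence. The *shrinkage* operator acts entrywise by

$$\mathcal S(v)_i=\operatorname{sign}(v_i)\max\{|v_i|-1,0\}.\tag{3}$$

## III. BACKGROUND ON RESTRICTED-STEP SHRINKAGE

### A. The subroutine

The *predicted reduction* for a move from $x$ to $z$ is

$$\delta(x,z)=\|x\|_1-\|z\|_1-\mu g(x)^\top(z-x).\tag{4}$$

RSS-inner [1, Algorithm 2] compares it with the actual reduction, as follows.

---

**Algorithm 1: RSS-inner**

**S0 Initialize.** Take $x^0\in\mathbb S$, $\tau^0>0$, and constants $0<\eta_1\le\eta_2<1$, $\ 0<\gamma_1\le\gamma_2<1<\gamma_3$, and $\tau_{\max}<\infty$. Set $s=0$.

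**S1 Form the trial point.** Compute

$$w^s=\mathcal S\big(\tau^sx^s-\mu g(x^s)\big),\qquad z^s=w^s/\|w^s\|_2.\tag{5}$$

If $z^s=x^s$, then **STOP**. Otherwise, compute

$$r_s=\frac{\zeta(x^s)-\zeta(z^s)}{\delta(x^s,z^s)}.\tag{6}$$

**S2 Test.** If $r_s\ge\eta_1$, the iteration is *successful* and $x^{s+1}=z^s$. Otherwise $x^{s+1}=x^s$.

**S3 Update.** Choose

$$\tau^{s+1}\in\begin{cases}[\gamma_1\tau^s,\ \gamma_2\tau^s], & r_s\ge\eta_2,\\ [\gamma_2\tau^s,\ \tau^s], & \eta_1\le r_s<\eta_2,\\ [\gamma_3\tau^s,\ \max\{\tau_{\max},\gamma_3\tau^s\}], & r_s\le\eta_1.\end{cases}\tag{7}$$

Increase $s$ by one and return to **S1**.

---

In [1], the trial point is motivated as the minimizer over $\mathbb S$ of the model

$$m_s(y)=\zeta(x^s)-\delta(x^s,y)+\frac{\tau^s}{2}\|y-x^s\|_2^2.\tag{8}$$

We do not need this fact for the main theorem, but we verify it in Appendix B.

### B. Conventions

We have made three details of [1] explicit. First, the starting point is feasible. Second, the stopping test is exact: the run ends when $z^s=x^s$, where (6) would read $0/0$. Third, the last interval of (7) appears in [1] as $[\gamma_3\tau^s,\tau_{\max}]$, which can be empty. Our version is never empty and allows every choice allowed there. Where two cases of (7) overlap, either may be used. The reading $\tau_{\max}=+\infty$ is covered by Theorem 2.

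## IV. BACKGROUND ON CONVERGENCE ANALYSES

### A. The original proof

The analysis in [1] first solves the model problem through its optimality conditions (Lemmas 1 and 2 there). It then shows that a large $\tau^s$ forces success (Lemma 3) and characterizes stationarity by a zero step (Lemma 4). Finally, it passes to the limit in the normalized point (5). This last step requires the limit of $w^s$ to be nonzero, whereas the hypothesis concerns only the individual $w^s$. Our proof avoids that step.

### B. General proximal gradient theory

RSS-inner is a proximal gradient method whose nonsmooth term is the $\ell_1$-norm plus the indicator function of $\mathbb S$. Stationarity of cluster points is known for very general methods of this type. Kanzow and Mehlitz [3] and Yagishita and Ito [4] treat backtracking, vom Dahl, De Marchi, and Kanzow [5] treat a ratio test, and Kume and Yamada [6] sharpen the kind of stationarity obtained.

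The theorems in [3]–[5] keep the proximal term uniformly positive, and use this to show that the steps tend to zero. Rule (7) has no such safeguard. For instance, if $f$ is concave, then $r_s\ge1$ always and $\tau^s\le\gamma_2^s\tau^0$. These theorems therefore do not apply as stated. One could adapt their arguments, such as the comparison with a fixed test point in [4, Theorem 2.1]. One would then also have to prove that (5) minimizes (8), and derive (2) from a nonsmooth multiplier or sum rule. Our proof needs neither step.

### C. Ideas used in this paper

Measuring stationarity by the decrease of a model is a standard idea. See Cartis, Gould, and Toint [7], Aravkin, Baraldi, and Orban [8], and the forward-backward envelope of Themelis, Stella, and Patrinos [9]. The splitting of a vector by shrinkage is Moreau's decomposition [10]. Closed-form optimization of a linear function with an $\ell_1$ penalty over the Euclidean ball or sphere is familiar from sparse principal component analysis [11], [12].

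Closest to our work is [1] itself. Our identity (11) is essentially an intermediate line of [1, eq. (29)]. There it is derived from the multiplier rule, and the term $\|x\|_1-p^\top x$ is then discarded. Step 1 of our proof is the usual trust-region estimate, which is Lemma 3 in [1]; we prove it again. Our contribution is to obtain the identity by direct expansion and to keep the discarded term. The resulting gap replaces the remaining lemmas and the argument by contradiction.

## V. CONVERGENCE VIA THE GAP

### A. The gap

For $x\in\mathbb S$ and $\tau\ge0$, put

$$v=\tau x-\mu g(x),\qquad w=\mathcal S(v),\qquad p=v-w,\tag{9}$$

and define the *gap*

$$G(x,\tau)=\big(\|x\|_1-p^\top x\big)+\big(\|w\|_2-w^\top x\big).\tag{10}$$

Both $\tau=0$ and $w=0$ are permitted in this definition.

**Lemma 1.** *Suppose that $g$ is continuous.*

1) *$G$ is continuous and nonnegative on $\mathbb S\times[0,\infty)$. If $G(x,\tau)=0$, then $x$ is stationary.*

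2) *If $w\ne0$ and $z=w/\|w\|_2$, then*

$$\delta(x,z)=G(x,\tau)+\frac{\tau}{2}\|z-x\|_2^2.\tag{11}$$

The proof is in Appendix A. The two terms of (11) have separate jobs. The quadratic term absorbs the error of linearizing $f$, and the gap certifies stationarity.

### B. Convergence

We make the same smoothness assumption as [1].

**Assumption 1.** *There is an $L>0$ such that $\|g(x)-g(y)\|_2\le L\|x-y\|_2$ for all $x,y\in\mathbb R^N$.*

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold, and suppose that $w^s\neq0$ at every iteration of Algorithm 1.*

1) *If only finitely many iterations are successful, then the iterates converge to a stationary point. In fact, they reach it in finitely many steps.*

2) *If infinitely many iterations are successful, then $\{x^s\}$ has a cluster point, and all of its cluster points are stationary.*

We first use the quadratic term in (11) to bound $\tau^s$ from above. We then note that $G(x^s,\tau^s)\to0$ along the successful iterations and apply Lemma 1 at the limit. The details are in Appendix A.

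The same lemma gives somewhat more than [1] asserts.

**Theorem 2.** *Under Assumption 1, both conclusions of Theorem 1 remain true after either or both of the following changes.*

1) *The hypothesis $w^s\ne0$ is dropped, and $z^s$ is taken to be any global minimizer of $m_s$ over $\mathbb S$.*

2) *The value $\tau_{\max}=+\infty$ is allowed, so that the last case of (7) permits any finite $\tau^{s+1}\ge\gamma_3\tau^s$.*

This is proved in Appendix B.

## VI. DISCUSSION

We have derived the convergence theorem for RSS-inner from one identity, one Taylor estimate, and compactness. The proof of Theorem 1 uses very little about the $\ell_1$-norm. It applies unchanged to any other norm if $p$ is taken to be the Euclidean projection of $v$ onto the dual unit ball and $w=v-p$.

Like the theorem in [1], our results concern stationarity for the inner problem (1). They do not assert that an infinite run has a single limit or that a cluster point is a global minimizer, and they do not address the outer augmented Lagrangian loop of RSS.

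## APPENDIX A
## CONVERGENCE PROOF OF ALGORITHM 1

### A. Proof of Lemma 1

By (3), $p$ is the vector $v$ with its entries clipped to $[-1,1]$. Hence

$$\|p\|_\infty\le1,\qquad p^\top w=\|w\|_1.\tag{12}$$

1) Continuity is inherited from $g$ and $\mathcal S$. The first bracket in (10) is nonnegative by (12), and the second by the Cauchy–Schwarz inequality. If both vanish, then $p\in\partial\|x\|_1$ and $w=\|w\|_2\,x$. By (9),

$$p+\mu g(x)=\tau x-w=(\tau-\|w\|_2)\,x,$$

which is (2).

2) By (12), $v^\top z=p^\top z+w^\top z=\|z\|_1+\|w\|_2$. Substituting $-\mu g(x)=v-\tau x$ into (4) gives

$$\delta(x,z)=\big(\|x\|_1-v^\top x+\|w\|_2\big)+\tau(1-x^\top z).$$

The first term is $G(x,\tau)$ because $v=p+w$. The second is $\frac\tau2\|z-x\|_2^2$ because $x$ and $z$ are unit vectors. $\square$

### B. Proof of Theorem 1

Write $\delta_s=\delta(x^s,z^s)$.

*Step 1: $\tau^s$ is bounded.* If $z^s\ne x^s$, then Lemma 1 gives $\delta_s\ge\frac{\tau^s}{2}\|z^s-x^s\|_2^2>0$. Integrating Assumption 1 along the segment from $x^s$ to $z^s$, we obtain

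$$\zeta(x^s)-\zeta(z^s)\ \ge\ \delta_s-\frac{\mu L}{2}\|z^s-x^s\|_2^2\ \ge\ \Big(1-\frac{\mu L}{\tau^s}\Big)\delta_s.$$

Thus, with $\bar\tau=\mu L/(1-\eta_2)$,

$$\tau^s>\bar\tau\quad\Longrightarrow\quad r_s>\eta_2.\tag{13}$$

By (7), $\tau^s$ can therefore increase only when $\tau^s\le\bar\tau$. It follows that $\tau^s\le T:=\max\{\tau^0,\tau_{\max},\gamma_3\bar\tau\}$ for all $s$.

*Step 2: finitely many successes.* Each failure multiplies $\tau^s$ by at least $\gamma_3>1$, so (13) rules out an endless string of failures. The run therefore stops, at some $s$ with $z^s=x^s$. Then $G(x^s,\tau^s)=0$ by (11), and $x^s$ is stationary.

*Step 3: infinitely many successes.* At each successful iteration, (11) gives

$$\zeta(x^s)-\zeta(x^{s+1})\ \ge\ \eta_1\delta_s\ \ge\ \eta_1G(x^s,\tau^s)\ \ge\ 0.\tag{14}$$

Failures leave $x^s$ unchanged, so $\zeta(x^s)$ is nonincreasing. It converges because $\mathbb S$ is compact. Hence $G(x^s,\tau^s)\to0$ along the successful iterations.

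Compactness also provides a cluster point; let $x^*$ be any one. Since $x^s$ stays fixed until the next success, $x^{s_i}\to x^*$ for some successful indices $s_i\to\infty$. Passing to a subsequence, we may assume that $\tau^{s_i}\to\tau^*\in[0,T]$. By continuity $G(x^*,\tau^*)=0$, and so $x^*$ is stationary. $\square$

## APPENDIX B
## PROOF OF THEOREM 2

### A. Arbitrary minimizers of the model

We first check that change 1) generalizes (5). Define $v,w,p$ by (9) at $(x^s,\tau^s)$. On $\mathbb S$, the model $m_s(y)$ differs by a constant from

$$\|y\|_1-v^\top y=\big(\|y\|_1-p^\top y\big)-w^\top y\ \ge\ -\|w\|_2.$$

If $w\neq0$, then by (12) equality holds exactly at $y=w/\|w\|_2$. Thus (5) is the unique minimizer whenever it is defined.

Now let $z^s$ be any minimizer. By (8), for all $y\in\mathbb S$,

$$\delta_s-\frac{\tau^s}{2}\|z^s-x^s\|_2^2\ \ge\ \delta(x^s,y)-\frac{\tau^s}{2}\|y-x^s\|_2^2.\tag{15}$$

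Taking $y=x^s$ gives $\delta_s\ge\frac{\tau^s}{2}\|z^s-x^s\|_2^2$, which is all that Step 1 requires.

Given any bound $T$, fix $T'\ge T$ with $T'/\sqrt N>1+\mu\max_{x\in\mathbb S}\|g(x)\|_\infty$. Then $\mathcal S(T'x-\mu g(x))\ne0$ for every $x\in\mathbb S$. If $\tau^s\le T$, let $y$ in (15) be the normalization of $\mathcal S(T'x^s-\mu g(x^s))$. By (11),

$$\delta_s\ \ge\ \delta(x^s,y)-\frac{T'}{2}\|y-x^s\|_2^2\ =\ G(x^s,T').$$

Steps 2 and 3 now go through with $G(x^s,T')$ in place of $G(x^s,\tau^s)$. $\square$

### B. No cap on $\tau^s$

The following applies with or without change 1). Implication (13), Step 2, and the convergence of $\zeta(x^s)$ do not use $\tau_{\max}$. It therefore suffices to show that, in Step 3, $x^*$ is approached along successful iterations on which $\tau^s$ is bounded.

Set $T=\bar\tau/\gamma_1$, and let $x^{s_i}\to x^*$ along successful indices. While $\tau^s>T$, (13) shows that iteration $s$ succeeds and that $\gamma_1\tau^s\le\tau^{s+1}\le\gamma_2\tau^s$. Hence there is a first index $t_i\ge s_i$ with $\tau^{t_i}\le T$. Iteration $t_i$ is successful, since either $t_i=s_i$ or $\tau^{t_i}>\gamma_1T=\bar\tau$.

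In the sums below, $s$ ranges over $s_i\le s<t_i$. The geometric decay of $\tau^s$ gives $\sum1/\tau^s\le1/(T(1-\gamma_2))$. We also have

$$\tau^s\|x^{s+1}-x^s\|_2^2\ \le\ 2\delta_s\ \le\ \frac{2}{\eta_1}\big(\zeta(x^s)-\zeta(x^{s+1})\big).$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|x^{t_i}-x^{s_i}\|_2^2\le\Big(\sum\frac1{\tau^s}\Big)\Big(\sum\tau^s\|x^{s+1}-x^s\|_2^2\Big)\le\frac{2\big(\zeta(x^{s_i})-\zeta(x^{t_i})\big)}{\eta_1T(1-\gamma_2)}\longrightarrow0.$$

Thus $x^{t_i}\to x^*$ with $\tau^{t_i}\le T$, and Step 3 concludes with $t_i$ in place of $s_i$. $\square$
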